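# WHICH BUNDLES OF RESOURCES CAN BE VITAL IN AN UNSTABLE CONVEX PROGRAM?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A set of constraints of a solvable convex program is 'vital' if relaxing just those constraints improves the optimal value at an infinite marginal rate. We show that the families of vital sets of unstable programs in $n$ variables are exactly those whose complements form the nerve of a proper family of convex sets in $R^{n-1}$ (one with no common point). Every possible family on $m$ constraints is produced by $C^\infty$ data in $m$ variables. With real analytic data the number of variables needed, both in the worst case and for almost every family, is $2^{m/2}$ up to a factor polynomial in $m$. We also determine the possible families when no constraint is redundant.

## 1. *Introduction.*

We study the program

$$(P)\qquad \text{minimize } f(y)\ \text{ subject to }\ g^k(y)\le 0,\quad k\in P=\{1,\dots,m\},$$

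where $f$ and the $g^k$ are finite convex functions on $R^n$. Every program in this paper is assumed to have a solution $x$. As in Wolkowicz [18], the variables are products and the constraints are resources. Buying the extra amounts $e=(e_k)$ changes the optimal value to

$$v(e)=\inf\{f(y): g^k(y)\le e_k,\ k\in P\}.$$

Call a *bundle* $S\subset P$ *vital* if

$$\nabla v(0;1_S)=\lim_{t\downarrow0}\frac{v(t1_S)-v(0)}{t}=-\infty ,$$

where $1_S$ is the indicator vector of $S$. The full bundle $P$ is vital exactly when no Kuhn-Tucker vector exists [10], [13], and (P) is then *unstable*.

In [18] a set $P_f^b(x)$ of badly behaved constraints is shown to be vital whenever it is nonempty. It is also suggested there that one resource usually suffices once redundant constraints are dropped. This leaves open what the alternatives open to the buyer can look like. We therefore ask: **which families of bundles occur as the family of all vital bundles, and how many products does it take to produce a given family?**

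The vital family of an unstable program contains $P$, omits $\emptyset$, and is closed under supersets. Call any family with these three properties *admissible*. We obtain three answers.

(I) An admissible family occurs with $n$ products if and only if the complements of its members form the nerve of $m$ convex sets in $R^{n-1}$. The data can then be taken $C^\infty$. Every admissible family occurs with $n=m$, and this number cannot be lowered.

(II) Every admissible family also occurs with real analytic data, indeed with quadratic data, using at most $3\sqrt m\,2^{m/2}$ products. Almost every admissible family needs more than $\frac1{11}m^{-5/4}2^{m/2}$ products if the data are analytic. Thus the passage from $C^\infty$ to analytic data has an exponential cost, and its exponent is $1/2$.

(III) Suppose that deleting any one constraint lowers the optimal value. With nondifferentiable data, every admissible family still occurs. With differentiable data, exactly those containing a singleton occur. With analytic data, a bundle is vital exactly when it meets the equality set, and one price vector in $(0,\infty]^m$ gives the marginal value of every purchase.

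Optimality without a constraint qualification is characterized in [1] and [8], and our Proposition 3.2 adapts those tests. Recent work concerns multiplier methods when Kuhn-Tucker vectors are absent [5], and shadow prices of linear programs without strict feasibility [19], where no bundle is vital. We know of no earlier description of the vital families. The nearest inverse problem known to us is that of the minimal infeasible subsystems of a linear system [3].

Several tools are borrowed. For nerves see [16]; cutting the constraints with a level set is the usual link between optimization and Helly-type theorems [4]. The lower bound in (II) follows the counting method of [7] and [15]. The upper bound uses a masking device from [9], discussed in Remark 4.1.

Notation and quoted results are collected in Section 2. Section 3 develops tests for vitality, from which (I)–(III) are derived in Section 4.

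## 2. *Preliminaries.*

We write $uw$ for the dot product and $s^+=\max\{s,0\}$. For $H\subset P$, let

$$F_H=\{y: g^k(y)\le0 \text{ for all } k\in H\},\qquad \gamma(y)=\max_{k\in P}g^k(y)^+ .$$

The *equality set* $P^=$ consists of those $k$ for which $g^k$ vanishes on $F_P$. The set $P_f^b(x)$ of [18] consists of those $k\in P^=$ for which some direction $d$ at $x$ decreases $f$, increases $g^k$, and has $\nabla g^j(x;d)\le0$ for every active $j$.

The function $v$ is convex and nonincreasing. Hence, for $e\ge0$,

$$\nabla v(0;e)=\inf_{t>0}\frac{v(te)-v(0)}t ,$$

and this is $-\infty$ exactly when the support of $e$ is vital.

An admissible family $\mathcal V$ is *representable in* $R^d$ if there are convex sets $C_1,\dots,C_m\subset R^d$, possibly empty, such that

$$S\in\mathcal V\iff \bigcap_{k\notin S}C_k\neq\emptyset . \tag{2.1}$$

An intersection of no sets is $R^d$. Condition (2.1) says that the complements of the members of $\mathcal V$ form the nerve of the $C_k$.

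A convex function is *faithfully convex* [14] if, whenever it is affine on a segment, it is affine on the line through that segment. We say that (P) is of *class* (F) if $f$ and the $g^k$ are differentiable and the $g^k$ are faithfully convex. Programs with real analytic data are of class (F).

We say that (P) is *irredundant* if deleting any one constraint lowers the optimal value, possibly to $-\infty$. Every constraint is then active at $x$.

The function

$$\chi(s)=\int_0^{s}\exp(-1/\sigma)\,d\sigma\quad(s>0),\qquad \chi(s)=0\quad(s\le0)$$

is convex and $C^\infty$, and is positive exactly for $s>0$.

Besides the theorems of Farkas, Gordan, Carathéodory and Helly, we use three known results.

(2.2) Under Slater's condition a Kuhn-Tucker vector exists. If there is only one, say $\lambda$, then $\nabla v(0;e)=-\lambda e$ for all $e$ [13, Sections 28–29].

(2.3) A list of $M$ real polynomials of degree at most $D\geq 1$ in $N$ variables takes at most $(22DM)^N$ sign patterns in $\{-,0,+\}^M$. This is a weak form of Warren's bound [17]; see [2].

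(2.4) Suppose that, among $m\ge d+1$ convex sets in $R^d$, a fraction $\alpha>0$ of the $(d+1)$-tuples intersect. Then some point lies in at least $(1-(1-\alpha)^{1/(d+1)})m$ of the sets [11].

## 3. *Tests for Vitality.*

PROPOSITION 3.1. *The bundle $S$ is vital if and only if, for every $\rho>0$, there is a point $y$ with*

$$y\in F_{P\setminus S},\qquad f(y)+\rho\gamma(y)<f(x). \tag{3.1}$$

*Proof.* If $S$ is vital, there are $t>0$ and $y$ with $g(y)\le t1_S$ and $f(y)-f(x)<-\rho t$. This gives (3.1).

Conversely, let $y$ satisfy (3.1) and put $t=\gamma(y)$. Then $t>0$, because $x$ is optimal. Since $g(y)\le t1_S$, we get $v(t1_S)-v(0)<-\rho t$. □

By convexity, if $y$ satisfies (3.1), then so does every point of the segment $(x,y]$. The test is therefore local at $x$. In particular, a constraint that is inactive at $x$ may be replaced by the zero function without changing the vital family. In the rest of this section we may thus assume that

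$$x=0,\qquad f(0)=0,\qquad g^k(0)=0\quad(k\in P).$$

For differentiable data, put $a_0=\nabla f(0)$ and $a_k=\nabla g^k(0)$, and write

$$g^k(y)=a_ky+h^k(y),\qquad h^k\ge0,\qquad h^k(y)=o(|y|).$$

Suppose that $g^k$ is faithfully convex. If $h^k(y)=0$, then $h^k$ vanishes on $[0,y]$, and hence on the line through $0$ and $y$. So the convex set $L_k=\{y:h^k(y)=0\}$ is a subspace. For $E\subset P$, let $L_E=\bigcap_{k\in E}L_k$.

PROPOSITION 3.2. *Let* (P) *be of class* (F), *and let $H=P\setminus S$. Then $S$ is vital if and only if, for some $E\subset H$, both of the following systems are consistent:*

$$\hat d\in L_E,\qquad a_k\hat d\le0\ \ (k\in E),\qquad a_k\hat d<0\ \ (k\in H\setminus E); \tag{3.2}$$

$$d\in L_E,\qquad a_kd\le0\ \ (k\in P),\qquad a_0d<0. \tag{3.3}$$

*Proof.* Suppose that both systems are consistent, and fix $\rho>0$. For small $\epsilon>0$, the vector $u=d+\epsilon\hat d$ satisfies

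$$a_0u+\rho\max_{k\in P}(a_ku)^+<0.$$

For $k\in E$ and $s>0$ we have $g^k(su)=sa_ku\le0$. For $k\in H\setminus E$ we have $a_ku<0$. Hence $y=su$ satisfies (3.1) when $s$ is small.

Conversely, let $S$ be vital, and let $E$ be the set of $k\in H$ for which $g^k$ vanishes on $F_H$. If $y\in F_H$ and $k\in E$, then $g^k=0$ on $[0,y]$, so $h^k(y)=0$. Thus $F_H\subset L_E$.

By averaging, there is $\hat d\in F_H$ with $g^k(\hat d)<0$ for all $k\in H\setminus E$. Since $a_k\hat d\le g^k(\hat d)$, this point solves (3.2).

If (3.3) were inconsistent, Farkas' lemma would give $\lambda\ge0$ with $a_0+\sum\lambda_ka_k$ orthogonal to $L_E$. Every $y$ with $g(y)\le t1_S$ lies in $L_E$, and would then satisfy

$$f(y)\ge a_0y=-\sum\lambda_ka_ky\ge-\sum\lambda_kg^k(y)\ge-t\sum\lambda_k .$$

This contradicts the vitality of $S$. □

COROLLARY 3.1. *Let* (P) *be of class* (F), *and let $Q_k$ be the orthogonal projector onto $L_k^\perp$. Then*

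$$\text{minimize } a_0y\ \text{ subject to }\ a_ky+yQ_ky\le0,\quad k\in P,$$

*is solved by $0$ and has the same vital family as* (P).

*Proof.* Let $y$ be feasible for the new program. For each $k$, either $a_ky<0$, or $a_ky=0$ and $y\in L_k$. So $sy$ is feasible for (P) when $s>0$ is small, and this forces $a_0y\ge0$. Hence $0$ is optimal. The two programs have the same $a_k$ and $L_k$, so Proposition 3.2 applies. □

We next bound the number of families that these programs can produce. Using all minors of the matrices $Q_k$ would lose the correct exponent, so we work with adjugates instead.

PROPOSITION 3.3. *Let $m\ge2$ and $1\le n\le2^m$. Programs of class* (F) *with $m$ constraints and at most $n$ variables have at most $2^{30m^2n^2}$ different vital families.*

*Proof.* By adding dummy variables we may assume that there are exactly $n$.

Fix $E\subset P$. Let $\Pi$ be the orthogonal projector onto $L_E$, and put $b_k=\Pi a_k$ for $0\le k\le m$. By Farkas' lemma:

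- (3.3) is consistent if and only if $-b_0\notin\operatorname{cone}\{b_k:k\in P\}$;
- (3.2) is consistent if and only if $-b_j\notin\operatorname{cone}\{b_k:k\in H\}$ for each $j\in H\setminus E$.

For the second statement, add the solutions obtained for the separate indices $j$.

By Carathéodory's theorem, a vector belongs to such a cone exactly when it is a nonnegative combination of linearly independent generators. Independence and membership in a span are decided by principal minors of the Gram matrix

$$G=(a_j\Pi a_k)_{j,k=0}^m .$$

The signs of the coefficients are decided by further minors, through Cramer's rule. Thus the signs of the minors of $G$ decide the consistency of (3.2) and (3.3) for every $H\supset E$.

The matrix $Q=\sum_{k\in E}Q_k$ is positive semidefinite with kernel $L_E$. Write

$$\det(sI+Q)=\sum_{i=0}^n\delta_is^i,\qquad \operatorname{adj}(sI+Q)=\sum_{i=0}^{n-1}\Gamma_is^i .$$

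Diagonalizing $Q$ shows that $\ell=\dim L_E$ is the least $i$ with $\delta_i\ne0$. If $\ell=0$, then $\Pi=0$. If $\ell\ge1$, then

$$\Gamma_{\ell-1}=\delta_\ell\Pi,\qquad\delta_\ell>0 .$$

By Proposition 3.2, the vital family is therefore determined by the signs of the $\delta_i$ and of the minors of the matrices $(a_j\Gamma_ia_k)_{j,k}$, for $0\le i<n$ and all $E\subset P$.

These quantities form a fixed list of polynomials in the entries of $a_0,\dots,a_m,Q_1,\dots,Q_m$. In the notation of (2.3),

$$N\le3mn^2,\qquad M\le 2^m\,n\,4^{m+1},\qquad D\le(m+1)(n+1).$$

Since $n\le2^m$ and $m\geq2$, we have $22DM\le2^{6m+8}\le2^{10m}$. Now apply (2.3). □

Our last test concerns irredundant programs. In such a program there is, for each $l\in P$, a point $d^l$ with

$$f(d^l)<0,\qquad g^j(d^l)\le0\quad(j\ne l). \tag{3.4}$$

PROPOSITION 3.4. *Let* (P) *be irredundant with differentiable data. Suppose that $\emptyset\ne T\subset P$, and that there are numbers $\mu_j>0$, $j\in T$, with*

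$$\sum_{j\in T}\mu_ja_jd^l=0\quad\text{for all } l\in T .$$

*Then $\{k\}$ is vital for every $k\in T$.*

*Proof.* The matrix $B=(\mu_ja_jd^l)_{j,l\in T}$ has zero column sums. By (3.4), its off-diagonal entries are nonpositive.

Let $\epsilon>0$. For large $\sigma$ we can write $\epsilon I+B=\sigma I-B'$, where $B'\ge0$ has column sums $\sigma-\epsilon$. The Neumann series shows that $\epsilon I+B$ has a nonnegative inverse. Fix $k\in T$, and let $\xi\ge0$ solve

$$\epsilon\xi+B\xi=\epsilon1_{\{k\}} . \tag{3.5}$$

Adding the equations gives $\sum\xi_l=1$. Put $d=\sum_{l\in T}\xi_ld^l$. Then $a_0d\le f(d)\le-\beta$, where $\beta=\min_l(-f(d^l))>0$ does not depend on $\epsilon$.

Let $j\ne k$. If $j\notin T$ or $\xi_j=0$, then $g^j(d)\le0$ by (3.4) and convexity. Otherwise (3.5) gives $\mu_ja_jd=-\epsilon\xi_j<0$. In both cases $g^j(sd)\le0$ for small $s>0$.

Finally, (3.5) gives $\mu_ka_kd\le\epsilon$. Therefore

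$$f(sd)+\rho\gamma(sd)\le s(-\beta+\rho\epsilon/\mu_k)+o(s).$$

Given $\rho$, choose $\epsilon<\beta\mu_k/\rho$ and apply Proposition 3.1. □

## 4. *Identifying the Vital Families.*

THEOREM 4.1. *For an admissible family $\mathcal V$ and $n\ge1$, the following are equivalent.*

(i) *$\mathcal V$ is the vital family of a convex program in $n$ variables.*

(ii) *$\mathcal V$ is representable in $R^{n-1}$.*

(iii) *$\mathcal V$ is the vital family of a program in $n$ variables with a linear objective, nonnegative $C^\infty$ convex constraints, and solution $0$.*

*Proof.* Suppose that (i) holds. There are finitely many bundles. By Proposition 3.1, we can therefore fix $\rho$ so large that (3.1) has no solution for any $S\notin\mathcal V$. For each $S\in\mathcal V$, choose a solution $y_S$ with this $\rho$.

Take $\phi\in\partial f(x)$. Then $\phi(y_S-x)\le f(y_S)-f(x)<0$. After moving the points $y_S$ towards $x$, we may assume that they all lie in one hyperplane $\phi(y-x)=-\epsilon$. In this hyperplane, let

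$$C_k=\operatorname{conv}\{y_S: S\in\mathcal V,\ k\notin S\}.$$

If $S\in\mathcal V$, then $y_S\in\bigcap_{k\notin S}C_k$. Conversely, if $S\ne P$, any point of this intersection satisfies (3.1) by convexity, so $S\in\mathcal V$. This proves (ii).

Suppose that (ii) holds. Choose a point in each nonempty intersection of the $C_k$, and replace each $C_k$ by the convex hull of the chosen points that it contains. This preserves (2.1). The cone $T_k\subset R^n$ generated by $C_k\times\{1\}$ is now polyhedral, say

$$T_k=\{y:c_{kl}\,y\le0\text{ for all } l\}.$$

Here $T_k=\{0\}$ if $C_k$ is empty. Put

$$f(y)=-y_n,\qquad g^k(y)=\sum_l\chi(c_{kl}\,y).$$

If $S\notin\mathcal V$, then $F_{P\setminus S}=\bigcap_{k\notin S}T_k=\{0\}$. So $0$ is optimal (take $S=\emptyset$), and no such $S$ is vital.

If $S\in\mathcal V$, the cone $F_{P\setminus S}$ contains a point $d$ with $d_n=1$. Since $f(sd)=-s$ and $\gamma(sd)=o(s)$, Proposition 3.1 shows that $S$ is vital. This proves (iii), and (iii) contains (i). □

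*Example 4.1.* Given an admissible $\mathcal V$, take $n=m$ and

$$f(y)=\max_{U\notin\mathcal V}\Big(-\sum_{k\notin U}y_k\Big),\qquad g^k(y)=y_k^2 .$$

If $S\notin\mathcal V$, then $f\ge0$ on the vectors supported in $S$. If $S\in\mathcal V$, then $S$ lies in no $U\notin\mathcal V$, so $f(s1_S)\le-s$ for $s>0$. The vital family is therefore $\mathcal V$.

COROLLARY 4.1. (a) *Every admissible family is the vital family of a $C^\infty$ program in $m$ variables. The family of all nonempty bundles needs at least $m$ variables.*

(b) *In an unstable program in $n$ variables, every maximal nonvital bundle omits at most $n$ resources.*

(c) *In such a program, suppose that $m\ge n$ and that a fraction $\alpha>0$ of the bundles of size $m-n$ are vital. Then some vital bundle has size at most $(1-\alpha)^{1/n}m$.*

*Proof.* By Theorem 4.1, part (b) is Helly's theorem in $R^{n-1}$, and part (c) is (2.4). The first claim in (a) follows from Example 4.1 and Theorem 4.1. The second follows from (b), applied to the empty bundle. □

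The constraints in Theorem 4.1(iii) are in general not faithfully convex, and the objective in Example 4.1 is in general not differentiable. We now show that excluding both features changes the answer completely.

Let $n(\mathcal V)$ be the least number of variables in a program of class (F) with vital family $\mathcal V$. By Corollary 3.1, the same number results if we admit only analytic data, or only a linear objective and convex quadratic constraints.

THEOREM 4.2. *Let $m\ge2$ and $b=\binom m{\lfloor m/2\rfloor}$.*

(a) *Every admissible family satisfies* $n(\mathcal V)\le3\sqrt m\;2^{m/2}$.

(b) *All but a fraction at most $2^{-b/2}$ of the admissible families satisfy*

$$n(\mathcal V)>\tfrac1{11}\,m^{-5/4}\,2^{m/2}.$$

*Proof.* (a) Let $\mathcal K=\{H:P\setminus H\in\mathcal V\}$. This family is closed under subsets, contains $\emptyset$, and omits $P$. Split $P$ into disjoint sets $X$ and $Y$, with

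$$|Y|=q=\lfloor(m-\log_2m)/2\rfloor .$$

Introduce a variable $s$, a variable $r_A$ for each $A\subset X$, and a variable $z_{B,j}$ for each $B\subset Y$ and $j\in B$. Let $Z$ be the subspace defined by the equations

$$\sum_{j\in B}z_{B,j}=s-\sum_{A\subset X:\ A\cup B\in\mathcal K}r_A\qquad(B\subset Y). \tag{4.1}$$

The equation for $B=\emptyset$ determines $s$ from the $r_A$. Hence

$$\dim Z\le2^{m-q}+q2^{q-1}\le3\sqrt m\;2^{m/2}.$$

Choose coordinates on $Z$, and on this space define

$$f=-s,\qquad g^i=\sum_{A\not\ni i}r_A^2\quad(i\in X),\qquad g^j=\sum_{B\ni j}z_{B,j}^2\quad(j\in Y).$$

We claim that

$$\text{the subspace }F_H\text{ contains a point with } s\ne0\iff H\in\mathcal K. \tag{4.2}$$

Write $A_0=H\cap X$ and $B_0=H\cap Y$.

Suppose that $H\notin\mathcal K$. On $F_H$ we have $r_A=0$ unless $A\supset A_0$. But $A\supset A_0$ implies $A\cup B_0\notin\mathcal K$. Also $z_{B_0,j}=0$ on $F_H$ for all $j\in B_0$. Equation (4.1) for $B=B_0$ thus reads $0=s$.

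Suppose that $H\in\mathcal K$. Put $s=r_{A_0}=1$ and let the other $r_A$ be zero. If $B\subset B_0$, then $A_0\cup B\in\mathcal K$, so the right side of (4.1) vanishes; put $z_{B,j}=0$ for all $j\in B$. If $B\not\subset B_0$, pick one $j\in B\setminus B_0$ and let $z_{B,j}$ equal the right side of (4.1), the other $z_{B,j'}$ being zero. The resulting point lies in $Z$, and every $g^k$ with $k\in H$ vanishes there. This proves (4.2).

Taking $H=P$ in (4.2) shows that $0$ is optimal. If $S\notin\mathcal V$, then $f=0$ on $F_{P\setminus S}$, so $S$ is not vital. If $S\in\mathcal V$, take $y\in F_{P\setminus S}$ with $f(y)=-1$. Then $f(\tau y)=-\tau$ and $\gamma(\tau y)=O(\tau^2)$, so $S$ is vital by Proposition 3.1.

(b) Any collection of bundles of size $\lfloor m/2\rfloor$, together with all larger bundles, is admissible. So there are at least $2^b$ admissible families. Moreover, $b\ge2^m/(2\sqrt m)$.

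If $n\le\frac1{11}m^{-5/4}2^{m/2}$, then

$$30m^2n^2\le\frac{2^m}{4\sqrt m}\le\frac b2 .$$

By Proposition 3.3, at most $2^{b/2}$ families occur with that many variables. □

*Remark 4.1.* Statement (4.2) says that the constraints form a monotone span program [12], or equivalently a linear secret sharing scheme. Masking $s$ by a sum of the $r_A$ is the device used in the conditional disclosure protocols of [9]. The general upper bounds known to us in that subject have larger exponents, for example $2^{0.7576m+o(m)}$ in [6]. Since (4.1) is short and the subject is active, we claim no priority for it as a secret sharing scheme.

Part (b) has to cover more than span programs, because the gradients $a_k$ make the set $E$ in Proposition 3.2 depend on $H$. Its proof gives no explicit family, and a factor of order $m^{7/4}$ remains between (a) and (b).

We now turn to the effect of discarding redundant constraints.

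THEOREM 4.3. (a) *Every admissible family is the vital family of an irredundant convex program.*

(b) *An admissible family is the vital family of an irredundant program with differentiable data if and only if it contains a singleton. The data can then be taken $C^\infty$.*

(c) *Let* (P) *be irredundant and of class* (F). *Then there are prices $\lambda_k\in(0,\infty]$, infinite exactly for $k\in P^=$, such that*

$$\nabla v(0;e)=-\sum_{k:\ e_k>0}\lambda_ke_k\qquad\text{for all } e\ge0 . \tag{4.3}$$

*In particular, a bundle is vital if and only if it meets $P^=$.*

*Proof.* (a) Realize $\mathcal V$ by functions $f,g^k$ as in Theorem 4.1(iii). With new variables $w_k$, put

$$\tilde f=f(y)-\sum_k w_k,\qquad \tilde g^k=g^k(y)+w_k^+ .$$

Since $g^k\ge0$, the new perturbation function satisfies, for $e\ge0$,

$$v(e)-\sum_k e_k\le\tilde v(e)\le v(e). \tag{4.4}$$

So the origin is optimal and the vital family is unchanged. If constraint $k$ is deleted, the point $y=0$, $w=1_{\{k\}}$ becomes feasible and lowers the objective.

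(b) Let (P) be unstable, irredundant and differentiable, normalized as in Section 3. Slater's condition fails by (2.2), so no $y$ has $a_jy<0$ for all $j$. Gordan's theorem gives a nonzero $\mu\ge0$ with $\sum\mu_ja_j=0$. By Proposition 3.4, each index in the support of $\mu$ is vital by itself.

Conversely, suppose that $\{m\}\in\mathcal V$. Take $f,g^k$ as in Theorem 4.1(iii), and put

$$\tilde f=f(y)-\sum_{k<m}w_k,\qquad \tilde g^k=g^k(y)+w_k\ \ (k<m),\qquad \tilde g^m=g^m(y)+\sum_{k<m}\chi(-w_k).$$

Taking $w=0$ shows that $\tilde v\le v$, so every member of $\mathcal V$ remains vital. If $e\ge0$ and $e_m=0$, the last constraint forces $w\ge0$, and (4.4) follows. So the origin is optimal. Since every bundle outside $\mathcal V$ omits $m$, no such bundle becomes vital.

Deleting a constraint $k<m$ lowers the value as in (a). Deleting constraint $m$ lowers it because $\{m\}$ is vital.

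(c) Normalize as in Section 3. Let $E\subset P^=$ be maximal with the following two properties, which the empty set has:

- each $k\in E$ is vital by itself;
- $F_E$ is a subspace on which every $g^k$, $k\in E$, vanishes.

We claim that some $\hat y\in F_E$ has $a_j\hat y<0$ for all $j\notin E$. Otherwise, Gordan's theorem gives a nonempty $T\subset P\setminus E$ and numbers $\mu_j>0$ such that $\sum_{j\in T}\mu_ja_j$ is orthogonal to $F_E$. For $l\in T$, the point $d^l$ of (3.4) lies in $F_E$. By Proposition 3.4, each member of $T$ is vital by itself.

Moreover, for $y\in F_{E\cup T}$,

$$0\ge\sum_{j\in T}\mu_jg^j(y)=\sum_{j\in T}\mu_jh^j(y)\ge0 .$$

Hence $g^j(y)=h^j(y)=0$ for all $j\in T$. It follows that $T\subset P^=$ and that

$$F_{E\cup T}=F_E\cap\bigcap_{j\in T}(L_j\cap a_j^\perp)$$

is a subspace on which the constraints in $E\cup T$ vanish. This contradicts the maximality of $E$ and proves the claim.

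A small positive multiple of $\hat y$ is feasible and satisfies strictly every constraint outside $E$. Therefore $E=P^=$. Put $\lambda_k=\infty$ for $k\in E$. Then (4.3) holds whenever the support of $e$ meets $E$.

If $e$ vanishes on $E$, then $v(e)$ is the perturbation function of the program on the subspace $F_E$ with the constraints $k\notin E$. That program satisfies Slater's condition. Its Kuhn-Tucker vectors form the nonempty set

$$\Lambda=\Big\{(\lambda_k)_{k\notin E}\ge0:\ a_0+\sum_{k\notin E}\lambda_ka_k\ \text{ is orthogonal to } F_E\Big\}.$$

If some $\lambda\in\Lambda$ had $\lambda_l=0$, then (3.4) would give $(a_0+\sum\lambda_ka_k)d^l<0$, although $d^l\in F_E$. So all members of $\Lambda$ are strictly positive.

Consequently $\Lambda$ is a single point, since a line through two of its points would meet the boundary of the orthant in a point of $\Lambda$. Now (4.3) follows from (2.2). □

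*Example 4.2.* The program

$$\text{minimize } y_2\ \text{ subject to }\ y_1^2+y_2^2\le2,\quad y_1\ge\sqrt2$$

is Example 4.1 of [18]. Both marginal values are computed there to be infinite, although $P_f^b(x)=\{1\}$. Theorem 4.3(c) explains this: the program is analytic and irredundant, and $P^==\{1,2\}$.

*Example 4.3.* Let $m\ge2$, and consider

$$\text{minimize } -z-\sum_k w_k\ \text{ subject to }\ z^2+w_k^+\le0,\quad k\in P .$$

This program is irredundant, and $P_f^b(0)=P$. We have $v(t1_P)\le-\sqrt t$. But $v(e)=-\sum e_k$ whenever $e\ge0$ has a zero entry. So each resource has marginal value one, and $P$ is the only vital bundle.

The closing assertion of [18], that a nonredundant member of $P_f^b(x)$ has infinite marginal value, therefore needs further hypotheses. It holds under those of Theorem 4.3(c), because $P_f^b(x)\subset P^=$.

To sum up, the vital bundles of an unstable program in $n$ variables are restricted only by the intersection patterns of convex sets in $R^{n-1}$. Smooth data produce every admissible family with $m$ products, whereas analytic data need $2^{m/2+o(m)}$ products for almost every family. For an irredundant unstable program, differentiability guarantees that one resource is enough. If its constraints are also faithfully convex, the vital resources are exactly the members of the equality set.
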